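# Optimal exponents for contractible optimization on high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contractible problems of Luo and Xu, the Fourier tail of the objective shrinks by a factor $p/(1+p)$ whenever the frequency volume doubles, and the gaps between its dyadic percentiles and its minimum shrink geometrically, with ratio below $1/(1+q)$. We determine how fast these problems can be solved on $[0,1]^n$ from $N$ exact function values. Put $a=\log_2(1+1/p)$ and $b=\log_2(1+q)$. As $n\to\infty$ with $p,q$ fixed, the optimal exponent of $1/N$ in the worst-case error tends to $a$ for enclosing all minimizers, to $a+b$ for randomized minimization, and to $a+\min\{b,1/2\}$ for deterministic minimization. We find all three exponents up to $O(1/n)$. In particular, the "logarithmic time" and "polynomial time" categories have the same limiting exponents, and the logarithmic bound asserted for the former is false. The condition separating the two categories contributes an explicit term of order $n^{-1/2}$ to the randomized exponent. Only function evaluations are counted, and constant factors may depend on $n$.

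## 1 Introduction

Let $f$ be continuous on $\Omega=[0,1]^n$, with minimum $f^*$ and set of minimizers $X^*$. We ask how many exact values of $f$ are needed to solve
$$\min_{z\in\Omega}f(z)$$
to accuracy $\epsilon$.

Luo and Xu (2019) approach this problem by *contraction*: they fit a model on the current set, discard the part where the model is high, and repeat. Their analysis combines a decay condition on the Fourier transform of $f$ with two-sided bounds on the decay of its percentiles. Two versions of the percentile bounds give two categories. For *logarithmic time contractible* problems, their Theorem 3 asserts that $O(\log(1/\epsilon))$ evaluations suffice. For *polynomial time contractible* problems, their Theorem 4 gives a power of $1/\epsilon$ whose exponent does not depend on $n$. No lower bounds are given.

We find the best dimension-independent exponents for both categories. With $a,b$ as in the abstract, the optimal error on the cube has the following exponents of $1/N$.

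| Task | Exponent, up to $O(1/n)$ |
|---|---|
| Enclose $X^*$ in a set of $\epsilon$-minimizers | $a$ |
| Find an $\epsilon$-minimizer, with randomization | $a+b+2b\sqrt{a\beta/n}$ |
| Find an $\epsilon$-minimizer, deterministically | $\min\{a+\frac12,\ a+b+2b\sqrt{a\beta/n}\}$ |

Here $\beta=1/a$ in the first category and $\beta=1/\log_2(1+1/q)$ in the second. The precise statement is Theorem 1.

### 1.1 Related Work

**Worst-case complexity.** On a convex symmetric class, deterministic optimization is as hard as uniform approximation (Wasilkowski, 1984; Novak, 1988). Randomization does not improve the rate on Hölder balls, and Krieg (2026) bounds its possible gain on general convex symmetric classes. The percentile conditions destroy convexity and symmetry, so these results do not apply here.

**Small sublevel sets.** Upper bounds on the size of near-optimal sets accelerate branch and bound (Munos, 2011; Bachoc, Cesari and Gerchinovitz, 2021). Wang, Balakrishnan and Singh (2018) treat higher smoothness with noisy values, assuming that the volume of a sublevel set controls its covering numbers. We make no such assumption, and our hard examples have very thin sublevel sets.

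**Random search.** Lower bounds on sublevel volumes govern random search (Han, Feng and Wang, 2023), and sampling from the region not yet excluded is a familiar device (Malherbe and Vayatis, 2017). The randomized upper bound $N^{-a-b}$ is a direct combination of interpolation with this device, and we claim no novelty for it.

**Barron classes.** The Fourier condition is of the type studied by Barron (1993). Voigtlaender (2022) showed that the exponent for recovering Barron functions of smoothness $\alpha$ in $L^\gamma$ is $\alpha/n+1/\max\{\gamma,2\}$. Our limiting deterministic exponent has the same form, with $\gamma=1/b$. It does not follow from recovery, since a model with small $L^\gamma$ error can miss every $\epsilon$-minimizer. We borrow from that paper the use of sums of many bumps with small Fourier norm.

**Other tools.** The deterministic algorithm uses Maurey's sampling argument (Pisier, 1981) and hitting sets (Haussler and Welzl, 1987), in stages reminiscent of margin-based active learning (Balcan, Broder and Zhang, 2007). The randomized lower bound exploits the instability of real sublevel volume exponents under perturbation, a phenomenon going back to Varchenko (1976); see also Phong, Stein and Sturm (1999).

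### 1.2 Contributions

1. We give a deterministic contraction algorithm with error $O(N^{-a-\min\{b,1/2\}}\log^2N)$ on the cube in every dimension (Theorem 2). It is allowed to discard some near-minimizers at each step.
2. For large $n$, we gain the term $2b\sqrt{a\beta/n}$ by refining the model where $f$ is flat and searching along lines where it is steep (Theorem 3). The gain is also available deterministically when $b<1/2$.
3. We prove lower bounds matching all three exponents up to $O(1/n)$ (Theorems 4 and 5). The examples satisfy the assumptions of Luo and Xu exactly. The bounds hold even if the algorithm is told $f^*$ and every percentile of $f$.

### 1.3 Paper Organization

Section 2 defines the classes and states the main theorem. Section 3 derives three lemmas from the assumptions. Section 4 contains the algorithms, Section 5 the hard problems, and Section 6 the conclusions.

## 2 Framework and main theorem

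### 2.1 Assumptions

Let $\mu$ be Lebesgue measure on $\Omega$, and put
$$E(t)=\{z\in\Omega:f(z)\le f^*+t\},\qquad V(t)=\mu(E(t)),\qquad t_i=\min\{t\ge0:V(t)\ge2^{-i}\}.$$
For $\nu\in\{1,2\}$, let $T_\nu(f,R)$ be the $L^\nu$ norm of $\hat f$ on $\{|\xi|>R\}$. Fix $a,\rho>0$ and $0<\beta<\gamma$, and write
$$b=1/\gamma,\qquad \alpha=na,\qquad R_i=2^{i/n}\rho .$$

**Assumption 1 (Hierarchical low-frequency dominance).** The function $f\in L^1(\mathbb R^n)$ is real and continuous, and $T_\nu(f,R_{i+1})<2^{-a}T_\nu(f,R_i)$ for $\nu=1,2$ and all integers $i\ge0$.

**Assumption 2 (Temperedness).** For all $i\ge0$, we have $2^{-1/\beta}t_i<t_{i+1}<2^{-1/\gamma}t_i$.

**Assumption 3 (Critical regularity).** The set of points of $\Omega$ where $\nabla f$ is zero or undefined is null.

With $2^{-a}=p/(1+p)$ and $2^{-b}=1/(1+q)$, these are the assumptions of Luo and Xu, rearranged. Their logarithmic category has $\beta=1/a$, and then $\beta<\gamma$ means $pq<1$. Their polynomial category has $2^{-1/\beta}=q/(1+q)$, and then $\beta<\gamma$ means $q<1$. The latter category omits Assumption 3. This makes no difference, because our algorithms do not use that assumption and our examples satisfy it. Rescaling the cube to diameter one, as in their paper, changes only $\rho$ and constant factors.

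Let $\mathcal F$ be the class of functions satisfying Assumptions 1–3 with the normalization
$$\|\hat f\|_{L^1}\le B,\qquad \|\hat f\|_{L^2}\le B,\qquad t_0=\max_\Omega f-f^*\ge\tfrac12 .$$

### 2.2 Optimal exponents

An algorithm knows the parameters of $\mathcal F$ and evaluates $f$ at no more than $N$ adaptively chosen points of $\Omega$.

**Definition 1.** The numbers $e_N^{\rm set}$, $e_N^{\rm det}$ and $e_N^{\rm ran}$ are the infima of those $\epsilon$ for which one algorithm achieves the following for every $f\in\mathcal F$:

- (set) it deterministically returns a set $D$ with $X^*\subset D\subset E(\epsilon)$;
- (det) it deterministically returns a point of $E(\epsilon)$;
- (ran) it returns a point of $E(\epsilon)$ with probability at least $2/3$.

In each case, $r_n^\bullet$ is the supremum of those $r$ such that, for every $B$, we have $e_N^\bullet=O(N^{-r})$ as $N\to\infty$.

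Constants $C,c>0$ may depend on $n,a,\beta,\gamma,\rho,B$, but not on $f$, $N$ or the accuracy. The constants $\Lambda$, $n_0$ and those in $O(1/n)$ depend only on $a,\beta,\gamma$.

**Theorem 1 (Optimal exponents).** Fix $a>0$ and $0<\beta<\gamma$. As $n\to\infty$, uniformly in $\rho>0$,
$$\begin{aligned}
r_n^{\rm set}&=a+O(1/n),\\
r_n^{\rm ran}&=a+b+2b\sqrt{a\beta/n}+O(1/n),\\
r_n^{\rm det}&=\min\big\{a+\tfrac12,\ a+b+2b\sqrt{a\beta/n}\big\}+O(1/n).
\end{aligned}$$

**Remark 1.** The contraction method of Luo and Xu addresses the set problem. Their Theorem 4 gives an exponent below $b/\lceil1/(a\beta)\rceil$, which is less than $a$. For $p=1$ and $q=1/2$ it is below $0.293$. The optimal limiting exponents are then $1$ for sets, $3/2$ for deterministic minimization and $\log_23$ for randomized minimization.

**Remark 2.** The deterministic and randomized exponents have the same limit exactly when $q\le\sqrt2-1$.

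Theorem 1 follows by combining the upper bounds in Theorems 2 and 3 with the lower bounds in Theorems 4 and 5.

## 3 Lemmas related to the assumptions

### 3.1 Sublevel volumes

**Lemma 1.** If $f\in\mathcal F$ and $0<s\le t$, then
$$0<V(t)\le4(t/s)^\gamma V(s)\qquad\text{and}\qquad V(t)\le2(2t)^\beta .$$

*Proof.* Since $t_i\to0$, we have $V(t)>0$. Choose $i$ with $2^{-i}\le V(t)<2^{1-i}$. Then $t\ge t_i\ge2^{-i/\beta}t_0$, which gives the second bound. With $l=\lceil\gamma\log_2(t/s)\rceil$ we have $t_{i+l}\le s$. Hence $V(s)\ge2^{-i-l}\ge\frac14(s/t)^\gamma V(t)$. ∎

### 3.2 Models and their residuals

Let $1/w$ be a positive integer, and partition $\Omega$ into cubical cells of side $w$. Put $d=\lfloor\alpha\rfloor+1$. On each cell, let $I_wf$ be the tensor polynomial interpolant of coordinate degree less than $d$, at a fixed pattern of $d^n$ interior nodes.

**Lemma 2.** There is a constant $C_1$ such that the following hold with $\delta=C_1w^\alpha$.

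(i) Every $f\in\mathcal F$ satisfies $|f-I_wf|\le\delta$ on $\Omega$.

(ii) For $0<\eta\le\delta$, the set $\{f-I_wf:f\in\mathcal F\}$ has an $\eta$-net $\mathcal N$ in the uniform norm, consisting of Borel functions, with
$$\ln|\mathcal N|\le C(\delta/\eta)^2\ln^2J,\qquad J=2\delta/(w\eta).$$

(iii) For $0<\epsilon\le1$, the restriction of $f$ to any segment in $\Omega$ can be recovered to uniform accuracy $\epsilon$ from $C\epsilon^{-1/\alpha}$ values.

**Remark 3.** The number of cells enters (ii) only through a logarithm. This is where the Fourier hypothesis gives more than Hölder smoothness.

*Proof.* Assumption 1 gives
$$T_1(f,R)\le C(1+R)^{-\alpha}.\tag{1}$$
Write $f=\int|\hat f(\xi)|\,c_{\xi,\vartheta(\xi)}\,d\xi$, where $c_{\xi,\vartheta}(z)=\cos(2\pi\xi\cdot z+\vartheta)$. Put $\langle\xi\rangle=\min\{1,w(1+|\xi|)\}^d$. Taylor's theorem gives $|c_{\xi,\vartheta}-I_wc_{\xi,\vartheta}|\le C_2\langle\xi\rangle$. Since $d>\alpha$, summing (1) over dyadic shells gives $\int|\hat f|\langle\xi\rangle\,d\xi\le Cw^\alpha$. We choose $C_1$ so that $C_2\int|\hat f|\langle\xi\rangle\,d\xi\le\delta$. This proves (i), and the same argument with univariate interpolation proves (iii).

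For (ii), the residual is $\delta$ times an average of the zero function and the atoms
$$(c_{\xi,\vartheta}-I_wc_{\xi,\vartheta})/(C_2\langle\xi\rangle),$$
each bounded by one. Both $1/w$ and $1/\eta$ are at most $J^C$. By (1), deleting the frequencies above a suitable power of $J$ changes the residual by at most $\eta/4$. The remaining atoms are $J^C$-Lipschitz in $(\xi,\vartheta)$, and also in $z$ on each cell. Round $(\xi,\vartheta)$ to a grid. Every residual is then within $\eta/2$ of $\delta\operatorname{conv}\mathcal H$, where $\mathcal H$ is a fixed set of at most $J^C$ atoms, including zero.

Given an element of $\operatorname{conv}\mathcal H$, draw $m=\lceil C(\delta/\eta)^2\ln J\rceil$ independent atoms according to its coefficients. Apply Hoeffding's inequality at $J^C$ grid points and use the Lipschitz bound between them. With positive probability, the sample mean is uniformly within $\eta/(2\delta)$ of the given element. The at most $|\mathcal H|^m$ possible means, multiplied by $\delta$, form the net. ∎

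### 3.3 Flat and steep points

Fix a positive integer $k_0<\alpha$. By (1), the derivatives of $f\in\mathcal F$ up to order $k_0$ are continuous and uniformly bounded. Let
$$\mathcal E=(k_0+1)^{-1}\{\pm1,\dots,\pm(k_0+1)\}^n .$$
For $z\in\Omega$, let $\mathcal E(z)$ consist of the $e\in\mathcal E$ such that $e_l>0$ exactly when $z_l\le1/2$. For these directions, $z+se\in\Omega$ whenever $0\le s\le1/2$.

Given $w\le1/2$ and $1\le k\le k_0$, call $z$ *$k$-flat* if
$$|\partial_e^if(z)|\le w^{k-i}\qquad\text{for all }1\le i<k\text{ and }e\in\mathcal E(z).$$
Every point is $1$-flat.

We use the following sublevel estimate (Carbery, Christ and Wright, 1999). If $h\in C^i$ satisfies $|h^{(i)}|\ge1/2$ on an interval, where $i\ge1$, then $\{|h|\le\theta\}$ has measure at most $C_i\theta^{1/i}$ in that interval.

**Lemma 3.** Let $f\in\mathcal F$ and $z\in E(\epsilon)$.

(i) If $z$ is $k$-flat and $\epsilon\le w^k$, then $f(z')\le f^*+Cw^k$ whenever $|z'-z|_\infty\le2w$.

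(ii) Let $k<k_0$, $e\in\mathcal E(z)$ and $\epsilon\le\eta\le w^{k+1}$. Suppose that $|\partial_e^if(z)|>w^{k+1-i}$ for some $1\le i\le k$. Then there is a segment $z+[0,s_0]e\subset E(2\eta)$, with $0<s_0\le w$, in which $E(\epsilon)$ has relative length at most $C(\epsilon/\eta)^{1/k}$.

*Proof.* The product grid $\mathcal E(z)$ determines polynomials of degree at most $k_0$. At a $k$-flat point, all partial derivatives of order $1\le i<k$ are therefore at most $Cw^{k-i}$ in absolute value. Taylor's theorem gives (i).

For (ii), define $R>0$ by $\max_{1\le l\le k}|\partial_e^lf(z)|R^l=\eta$. The hypothesis gives $w^{k+1-i}R^i<\eta\le w^{k+1}$. Hence $R<w$ and $R^{k+1}<\eta$. The function $h(s)=(f(z+sRe)-f^*)/\eta$ thus satisfies
$$h(0)\le1,\qquad\max_{1\le l\le k}|h^{(l)}(0)|=1,\qquad|h^{(k+1)}|\le C .$$
On a fixed interval $[0,c]$, it follows that $0\le h\le2$ and that $|h^{(l)}|\ge1/2$ for some $1\le l\le k$. Take $s_0=cR$ and apply the sublevel estimate with $\theta=\epsilon/\eta$. ∎

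## 4 Algorithms

### 4.1 Contraction with exceptional sets

Let $U$ be a union of cells of side $w$. We divide $U$ into *fibres* in one of two ways: into single points, or into its intersections with the lines parallel to a fixed vector. A *probe* at $z$ returns an approximation of $f$ with uniform accuracy $\epsilon$ on the fibre of $z$. The union of the fibres meeting a Borel set is analytic, so all sets below are Lebesgue measurable.

**Proposition 1.** Suppose that $U$ and $I_wf|_U$ are known. Let $\delta=C_1w^\alpha$, $0<\epsilon\le\min\{\delta,1\}/2$, $0\le\lambda\le\gamma$ and $C_0\ge1$. Suppose there is a Borel set $G\subset U\cap E(\epsilon)$, not necessarily known, with $\mu(G)\ge V(\epsilon)/C_0$ and
$$\mu(G\cap Z)\le C_0(\epsilon/\eta)^\lambda\,\mu(E(2\eta)\cap Z)\tag{2}$$
for every $\eta\in[\epsilon,2\delta]$ and every measurable union of fibres $Z$. Then a point of $E(4\epsilon)$ can be found

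(i) with probability at least $2/3$, using $C(\delta/\epsilon)^{\gamma-\lambda}$ probes;

(ii) deterministically, using $C(\delta/\epsilon)^{\max\{2,\gamma-\lambda\}}\log^4(1/\epsilon)$ probes and point evaluations.

Here $C$ also depends on $C_0$.

*Proof.* Increase $\delta$ by a factor less than two so that $\delta=2^K\epsilon$. Put
$$\eta_i=2^{-i}\delta,\qquad v=\mu(G),\qquad v_i=v(\eta_i/\epsilon)^\lambda/C_0\qquad(0\le i\le K).$$
Then (2) reads
$$\mu(G\cap Z)/v\le\mu(E(2\eta_i)\cap Z)/v_i .\tag{3}$$
By Lemma 1, there are known numbers $L_i=C(\eta_i/\epsilon)^{\gamma-\lambda}$ such that
$$V(26\eta_i)+2^\gamma v_i\le L_iv_i .\tag{4}$$
Define $D_0=\{z\in U:I_wf(z)\le\inf_UI_wf+4\delta\}$. The infimum lies in $[f^*-\delta,f^*+2\delta]$, so
$$U\cap E(2\delta)\subset D_0\subset E(7\delta).$$

*Randomized algorithm.* Let $Z$ be the union of the fibres meeting $G$. By (3) and (4), $\mu(D_0\cap Z)\ge v_0\ge\mu(D_0)/L_0$. Probe at $\lceil2L_0\rceil$ independent uniform points of $D_0$. With probability at least $2/3$, a probed fibre meets $G$. In that case any point whose reported value is within $\epsilon$ of the reported infimum lies in $E(4\epsilon)$.

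*Deterministic algorithm.* We use an elementary fact. Any $J$ sets of probability at least $\tau$ can all be hit by $\lceil(1+\ln J)/\tau\rceil$ points, since independent random points do so with positive probability. If the sets are known, such points can be selected without evaluating $f$.

For $1\le i\le K$, Lemma 2(ii) supplies a known family $\mathcal N_i$ of functions on $U$. One of its members is within $\eta_i$ of $f$, and $\ln|\mathcal N_i|\le C4^i\log^2(1/\epsilon)$.

We construct known sets $D_0\supset D_1\supset\dots\supset D_K$. The analysis also uses unions of fibres $Y_i$, starting with $Y_0=\varnothing$, such that
$$(U\cap E(2\eta_i))\setminus Y_i\subset D_i,\qquad\mu(G\cap Y_i)\le\frac{iv}{4K},\qquad\mu(D_i)\le L_iv_i .\tag{5}$$
These conditions hold for $i=0$. Together with (3) for $U\setminus Y_i$, they imply $\mu(D_i)>0$. Let $\mu_i$ be the uniform probability measure on $D_i$.

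Suppose (5) holds for some $i<K$. Put $\eta=\eta_{i+1}$ and $\tau=1/(4KL_i)$. For $g,h\in\mathcal N_{i+1}$, let $Z(g,h)$ be the union of the fibres on which $\sup|g-h|>4\eta$. Perform the following steps.

1. Probe at points hitting every $Z(g,h)$ of $\mu_i$-measure at least $\tau$.
2. Choose $A\in\mathcal N_{i+1}$ within $2\eta$ of the reported values on all probed fibres.
3. Set $u=\min\{t:\mu_i(A\le t)\ge\tau\}$ and $D_{i+1}=\{z\in D_i:A(z)\le u+12\eta\}$.

Let $g\in\mathcal N_{i+1}$ be within $\eta$ of $f$. Since $\epsilon\le\eta$, it is an admissible choice in step 2. For any admissible $A$, we have $|A-g|\le4\eta$ on the probed fibres. Thus $Z=Z(A,g)$ satisfies
$$\mu_i(Z)<\tau,\qquad|A-f|\le5\eta\ \text{ on }U\setminus Z .$$
Put $Y_{i+1}=Y_i\cup Z$. Applying (3) to $Z\setminus Y_i$ gives
$$\mu(G\cap(Z\setminus Y_i))/v\le\mu(D_i\cap Z)/v_i\le1/(4K).$$
This proves the second condition of (5) for $i+1$.

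Next apply (3) to $U\setminus Y_{i+1}$. The set $(U\cap E(2\eta_i))\setminus Y_{i+1}$ has $\mu_i$-measure at least $3/(4L_i)\ge\tau$, and $A\le f^*+9\eta$ on it. On the other hand, $D_i\cap\{A\le u\}$ is too large to lie in $Z$. Therefore
$$f^*-5\eta\le u\le f^*+9\eta .$$
The lower bound on $u$ gives the first condition of (5) for $i+1$. The upper bound gives $D_{i+1}\subset E(26\eta)\cup(D_i\cap Z)$. Since $\mu(D_i\cap Z)\le v_i\le2^\gamma v_{i+1}$, the third condition follows from (4).

At the end, (3) and (5) give $\mu_K(E(2\epsilon))\ge\tau_K:=3/(4L_K)$. For $g\in\mathcal N_K$, put $u_g=\min\{t:\mu_K(g\le t)\ge\tau_K\}$. Evaluate $f$ at points hitting every set $D_K\cap\{g\le u_g\}$, and return the best point. If $g$ is within $\epsilon$ of $f$, then $u_g\le f^*+3\epsilon$, so its set lies in $E(4\epsilon)$.

The total cost is at most $CK\log^2(1/\epsilon)\sum_{i=0}^K4^iL_i$. Since $4^iL_i\le C2^{K\max\{2,\gamma-\lambda\}}$ and $K\le C\log(1/\epsilon)$, this proves (ii). ∎

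### 4.2 Bounds in every dimension

**Theorem 2.** For every $n\ge1$ and $N\ge2$,
$$e_N^{\rm set}\le CN^{-a},\qquad e_N^{\rm ran}\le CN^{-a-b},\qquad e_N^{\rm det}\le CN^{-a-\min\{b,1/2\}}\log^2N .$$

*Proof.* We may assume $N$ is large. Spend half the budget on $I_wf$ with $w\asymp N^{-1/n}$, so that $\delta\asymp N^{-a}$. The set $\{I_wf\le\inf I_wf+2\delta\}$ contains $X^*$ and lies in $E(4\delta)$. This gives the first bound.

For the others, apply Proposition 1 with $U=\Omega$, point fibres, $G=E(\epsilon)$ and $\lambda=0$. The remaining budget permits $\delta/\epsilon\asymp N^b$ in case (i), and $\delta/\epsilon\asymp(N/\log^4N)^{\min\{b,1/2\}}$ in case (ii). ∎

### 4.3 Refinement and line searches

Theorem 2 does not use the left inequality of Assumption 2. That inequality forces the flat part of the near-optimal region to be small, so the model can be refined there. At steep points, a line search finds $E(\epsilon)$ more easily than a point evaluation does. The next proof balances these two gains.

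**Theorem 3.** There are $\Lambda,n_0$ such that, for $n\ge n_0$ and $r_*=a+b+2b\sqrt{a\beta/n}$,
$$e_N^{\rm ran}\le CN^{-r_*+\Lambda/n},\qquad e_N^{\rm det}\le CN^{-\min\{r_*,\,a+1/2\}+\Lambda/n}.$$

*Proof.* Let $r=r_*-\Lambda/n$ in the randomized case and $r=\min\{r_*,a+\frac12\}-\Lambda/n$ in the deterministic case. Put $\epsilon=N^{-r}$. It suffices to find a point of $E(4\epsilon)$ with $CN$ evaluations when $N$ is large.

Take $k_0=\lceil2b\sqrt{n/(a\beta)}\rceil$, which is less than $\alpha$ for large $n$. Compute $I_wf$ with $w\asymp N^{-1/n}$.

*Refinement.* For $1\le k\le k_0$, let $U_k$ be the union of the cells on which
$$\sup I_wf\le\inf_\Omega I_wf+C_3w^k .$$
Then $U_k\subset E(Cw^k)$, so $\mu(U_k)\le Cw^{\beta k}$ by Lemma 1. Subdivide $U_k$ into cells of side comparable to $w^{1+\beta k/n}$ and interpolate again. This costs $CN$ evaluations and gives accuracy $\delta_k$, where
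$$\delta_k/\epsilon\asymp N^{s_k},\qquad s_k=r-a-a\beta k/n .$$
For large $n$, all $s_k$ are positive. For large $N$ we therefore have $2\epsilon\le\delta_k$ and $2\delta_k\le w^{k_0}$. If $C_3$ is large enough, Lemma 3(i) shows that $U_k$ contains every point of $\Omega$ within $\ell^\infty$-distance $w$ of a $k$-flat point of $E(\epsilon)$.

*Decomposition of $E(\epsilon)$.* For $k<k_0$ and $e\in\mathcal E$, let $G_{k,e}$ consist of the $k$-flat points $z\in E(\epsilon)$ such that $e\in\mathcal E(z)$ and $|\partial_e^if(z)|>w^{k+1-i}$ for some $1\le i\le k$. Let $G_{k_0}$ consist of the $k_0$-flat points of $E(\epsilon)$. These sets cover $E(\epsilon)$, so one of them has measure at least $V(\epsilon)/C$.

The set $G_{k_0}$ satisfies (2) in $U_{k_0}$ with point fibres and $\lambda_{k_0}=0$. We claim that $G_{k,e}$ satisfies (2) in $U_k$ with fibres parallel to $e$ and $\lambda_k=\min\{1/k,\gamma\}$.

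Fix a line parallel to $e$. By Lemma 3(ii), its intersection with $G_{k,e}$ is covered by nondegenerate segments contained in $U_k\cap E(2\eta)$. In each of them, $E(\epsilon)$ has relative length at most $C(\epsilon/\eta)^{1/k}$. The interiors of the segments miss only countably many covered points. Any compact subset of the union of these interiors has a finite subcover with overlap at most two. This proves (2) for length on the line, and Fubini's theorem proves the claim.

Run Proposition 1 for every pair $(k,e)$ and for $k_0$. Stop a run if it exceeds its stated budget or if one of its steps is impossible. Evaluate $f$ at all outputs and return the best. At least one run satisfies the hypotheses of the proposition.

*Cost.* Put $\Delta=\gamma\Lambda/n$, and take $n$ large enough that $\Delta\le1/2$. The inequality $2b\sqrt{a\beta/n}\le a\beta k/n+b^2/k$ gives $\gamma s_k\le1+b/k-\Delta$. For $b<k<k_0$, it follows that
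$$s_k(\gamma-\lambda_k)\le(1+b/k-\Delta)(1-b/k)=1-(b/k)^2-\Delta(1-b/k)\le1-\Delta/2 .$$
For $k\le b$ the left side is zero. For $k=k_0$ it is at most $1-\Delta$, by the choice of $k_0$. In the deterministic case we also have $2s_k\le1-2\Lambda/n$.

By Lemma 2(iii), a probe costs at most $CN^{r/\alpha}$ evaluations, and $r/\alpha\le(a+2b)/(an)$ for large $n$. Choose $\Lambda$ with $\min\{\gamma/2,2\}\Lambda>(a+2b)/a$. Every run then costs $o(N)$ evaluations. ∎

## 5 Hard contractible problems

### 5.1 Realizing the assumptions

Put $\sigma=\alpha+1$ and
$$\|F\|_\sigma=\max_{\nu=1,2}\big\|(1+|\xi|)^\sigma\hat F\big\|_{L^\nu}.$$
Since $1+|\xi+\xi'|\le(1+|\xi|)(1+|\xi'|)$, this norm is submultiplicative for products and tensor products. The examples in Sections 5.2 and 5.3 are understood to be multiplied by a fixed smooth cutoff equal to one on $\Omega$.

Let $\phi$ range over a bounded subset of $C_c^\infty(\mathbb R^m)$, and let $w\le1$. If $H$ is a sum of $J$ disjointly supported translates of $\phi(\cdot/w)$, then
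$$\|H\|_\sigma\le C\sqrt J\,w^{-\sigma}.\tag{6}$$
Indeed, every $L^2$ Sobolev norm of integer order of $H(w\,\cdot)$ is $O(\sqrt J)$. Take the order larger than $\sigma+m/2$, apply the Cauchy–Schwarz inequality, and rescale.

Call a positive function $W$ on $(0,1]$ *$(\beta',\gamma')$-regular* if $W(t)/t^{\beta'}$ is nondecreasing and $W(t)/t^{\gamma'}$ is nonincreasing. Such functions are continuous, and their sums are again $(\beta',\gamma')$-regular.

**Lemma 4.** Given $\beta<\beta'\le\gamma'<\gamma$, there is $\zeta_0>0$ with the following property. Consider finitely many real functions $F\in C_c^\infty(\mathbb R^n)$ with $\|F\|_\sigma\le B_0$ and $0\le F\le1$ on $\Omega$. Suppose that, for some $(\beta',\gamma')$-regular $W$, each satisfies
$$\big|\mu\{F\le t\}/W(t)-1\big|\le\zeta_0\qquad(0<t\le1).$$
Then there is a common $\omega\in(0,\frac12)$ such that every $e^{-\omega z_1}F|_\Omega$ has minimum zero and extends to a member of $\mathcal F$. The required $B$ depends only on $B_0,n,a,\rho$.

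*Proof.* Put $f=e^{-\omega z_1}F$ on $\Omega$.

*Assumption 2.* For small $\omega$, the distribution function of $f$ is within a factor $1\pm2\zeta_0$ of $W$. Thus $f^*=0$, the set $\{F=0\}\cap\Omega$ is null, and $0<t_i\le1$. We have $V(t_i)\ge2^{-i}$, while $V(t)<2^{-i}$ for $t<t_i$. Continuity of $W$ gives $W(t_i)=(1+O(\zeta_0))2^{-i}$, and regularity gives
$$(t_i/t_{i+1})^{\beta'}\le W(t_i)/W(t_{i+1})\le(t_i/t_{i+1})^{\gamma'}.$$
Assumption 2 follows if $\zeta_0$ is small. Also $V(1/2)\le(1+O(\zeta_0))2^{-\beta'}V(1)<1$, so $t_0\ge1/2$.

*Assumption 3.* The interior critical points of $f$ lie in $\{\partial_1F=\omega F\}$. For different $\omega$, these sets intersect only where $F=0$. They therefore have measure zero in $\Omega$ for all but countably many $\omega$. We choose $\omega$ outside the exceptional sets of the whole family.

*Assumption 1.* A cutoff extends $f$ to a function $\tilde f$ with $\|\tilde f\|_\sigma\le CB_0$. With $\theta=2^{-\sigma/n}<2^{-a}$, this gives $T_\nu(\tilde f,R_i)\le CB_0\theta^i$. We add a function that vanishes on $\Omega$ and dominates these tails.

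Let
$$S(z)=\sum_{l\ge0}\theta^l\cos(2\pi R_{l+1/2}z_1).$$
Choose a nonzero real Schwartz function $\varphi$ whose Fourier transform is supported in a small ball about zero. If the ball is small enough, the spectrum of the $l$th term of $\varphi S$ consists of two disjoint pieces inside $\{R_l<|\xi|<R_{l+1}\}$. Every translate $\varphi_y$ then satisfies
$$T_\nu(\varphi_yS,R_i)=c_\nu\theta^i,$$
with $c_\nu>0$ independent of $y$ and $i$.

Let $\chi\in C_c^\infty$ equal one on $\Omega$. As $|y|\to\infty$, the function $\chi\varphi_y$ tends to zero in the Schwartz topology. Hence $T_\nu(\chi\varphi_yS,R_i)=o(1)\theta^i$ uniformly in $i$. To see this, note that the terms with $R_{l+1/2}\ge R_i/2$ have total coefficient $O(\theta^i)$. The other terms contribute at most $CT_\nu(\chi\varphi_y,R_i/2)=o(1)R_i^{-\sigma}$.

Now take $|y|$ and $A$ large. The tails of $\tilde f+A(1-\chi)\varphi_yS$ equal $Ac_\nu\theta^i$ up to a factor uniformly as close to one as we wish. This function satisfies Assumption 1 and agrees with $f$ on $\Omega$. Its Fourier norms are bounded in terms of $B_0,n,a,\rho$. ∎

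The multiplier in Lemma 4 is common to the family and lies in $(1/2,1]$. It does not affect which examples an algorithm can distinguish, and it changes errors by less than a factor of two. We suppress it below.

**Lemma 5.** For $j\ge1$ and $\zeta>0$, there is a polynomial $P_j:[0,1]^j\to[0,1]$, vanishing only at the origin, such that
$$t^j\le\operatorname{vol}\{P_j\le t\}\le(1+\zeta)t^j\qquad(0\le t\le1).$$

*Proof.* Let $\Phi$ be the distribution function of $\Sigma=x_1+\dots+x_j$. The function $\Phi(s)^{1/j}/s$ is constant on $(0,1]$, so it extends to a positive continuous function on $[0,j]$. Approximate it from below, within a factor $(1+\zeta)^{-1/j}$, by a polynomial $Q$. Since $\Phi(\Sigma)$ is uniformly distributed, $P_j=\Sigma\,Q(\Sigma)$ has the stated properties. ∎

In both constructions we write $z=(x,y)\in[0,1]^j\times[0,1]^m$ with $m=n-j$. We divide the $y$-cube into $M=w^{-m}$ cells with centres $y_l$. The members of each hard family differ by a permutation of these cells, so they have identical distributions. Knowledge of $f^*$ and of the percentiles is therefore of no help.

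### 5.2 A flat valley

**Theorem 4.** Let $j<n$ and $k$ be positive integers with $\beta<j/k<\gamma$. For every $\rho>0$ and all sufficiently large $B$,
$$e_N^{\rm set}\ge cN^{-(na+1)/(n-j)},\qquad e_N^{\rm det}\ge cN^{-(na+1)/(n-j)-1/2}.$$
The first bound also holds for randomized algorithms with success probability $2/3$.

Since $j,k$ can be chosen in terms of $\beta,\gamma$ alone, these exponents are $a+O(1/n)$ and $a+\frac12+O(1/n)$.

**Remark 4.** Taking $j=1$ and $k=2$ gives polynomial lower bounds for the logarithmic category already in the plane, whenever $p<1/3$ and $q<3$. The proof of Theorem 3 of Luo and Xu counts samples as volume times density, and this fails for thin sets. If $X^*$ contains a segment, fill distance $h$ requires at least $c/h$ samples, however small the volume of the contraction set is.

*Proof.* Fix a small $\zeta>0$, and take $M\asymp N$ with $M\ge(N+1)/\zeta$. Let $0\le\phi_l\le1$ be rescaled translates of one smooth bump. We require $\phi_l$ to be supported in the interior of cell $l$ and to equal one on a concentric cube of relative volume $1-\zeta$.

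Consider functions of the form
$$F(x,y)=(1-h)P_j(x)^k+h\,g(y),\tag{7}$$
where $0<h\le\zeta$, $0\le g\le1$, and $g$ vanishes on a set of measure at least $1-2\zeta$. By Lemma 5,
$$(1-2\zeta)t^{j/k}\le\mu\{F\le t\}\le(1+\zeta)(1-\zeta)^{-j/k}t^{j/k}\qquad(0<t\le1).$$
For small $\zeta$, Lemma 4 therefore applies to any finite family of this form with bounded $\|\cdot\|_\sigma$.

*Sets.* Take $h=\zeta w^\sigma$, and let $F_l$ be (7) with $g=\phi_l$. By (6), the norms are bounded independently of $N$. Every $(0,y_{l'})$ with $l'\ne l$ minimizes $F_l$, whereas $F_l(0,y_l)=h$. Thus any set $D$ with $X^*\subset D\subset E(h/2)$ identifies $l$.

Fix the random seed and run the algorithm on (7) with $g=0$. It visits at most $N$ cells. For all remaining $l$, its output on $F_l$ is the same, and this output is correct for at most one of them. Averaged over $l$ and the seed, the success probability is at most $(N+1)/M\le\zeta$. Since $h\asymp N^{-\sigma/m}$, the first bound follows.

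*Points.* Take $h=\zeta w^\sigma M^{-1/2}$. For each set $S$ of $N+1$ cells, let $F_S$ be (7) with $g=1-\sum_{l\notin S}\phi_l$. Again (6) bounds the norms.

Run a deterministic algorithm on (7) with $g=1$. Choose $S$ to contain the cells of its queries and of its output. Its run on $F_S$ is identical. The output has value at least $h$, while the minimum is zero. This gives the second bound. ∎

**Remark 5.** With $h=\zeta w^\sigma$, the functions $F_S$ remain bounded in the Hölder norm of order $\sigma$. If Assumption 1 is replaced by Hölder smoothness of order $\alpha$, the deterministic exponent is therefore at most $a+O(1/n)$. The gain $\min\{b,1/2\}$ depends on the $L^1$ Fourier condition.

### 5.3 A valley near an edge of the cube

A hidden well must contain enough volume to keep the objective tempered. This suggests a valley whose volume decays slowly at small heights. At larger heights, however, Assumption 2 requires decay with exponent at least $\beta$.

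The profile $(x_1+\dots+x_j-\ell)^k$, with $k$ even, meets both requirements. Its sublevel volume has exponent $j/k$ above height $\ell^k$, and exponent $1/k$ below that height. We take $j$ and $k$ of order $\sqrt n$.

**Theorem 5.** There are $\Lambda,n_0$ such that, for $n\ge n_0$, every $\rho>0$ and all sufficiently large $B$,
$$\min\{e_N^{\rm ran},e_N^{\rm det}\}\ge cN^{-a-b-2b\sqrt{a\beta/n}-\Lambda/n}.$$

*Proof.* *Parameters.* Choose an even $k$ within distance one of $b\sqrt{n/(a\beta)}$. Choose positive integers $k_1,k_2$ such that
$$\beta_1:=n/k_1\in[\beta+n^{-1/2},\,\beta+2n^{-1/2}],\qquad\gamma_1:=n/k_2<\gamma,\qquad\gamma-\gamma_1=O(1/n).$$
Put $j=\lceil\beta_1k\rceil$ and $m=n-j$. Choose an even $k_3$ such that
$$\beta_0:=1/k+m/k_3\in(\beta,\beta_1).$$
These choices are possible for large $n$, because consecutive candidate values differ by $O(1/n)$. We may also assume $1/k<\beta_1<\gamma_1$, so that $j\ge2$.

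We will choose small constants $\zeta$, $\theta$ and $\tau$, in this order, and then let $N$ be large. Take $M\asymp N$ with $M\ge2(N+1)$, and set
$$\delta=w^\sigma,\qquad\epsilon=\delta M^{-1/(\gamma_1-1/k)},\qquad\ell^{\,j-1}=\delta^{\beta_1-1/k},\qquad\kappa=\delta^{1-\beta_1/\gamma_1}.$$
Since $j\ge\beta_1k$, we have $\delta\le\ell^k$. The numbers $\ell$, $\kappa$ and $\epsilon/\delta$ tend to zero as $N\to\infty$.

*Construction.* With $P(z)=P_n((1,\dots,1)-z)$ from Lemma 5, define a decoy
$$Q=\tau\epsilon+(1-\tau\epsilon)\big[(1-\kappa)P^{k_1}+\kappa P^{k_2}\big].$$
Let $0\le\phi_l\le1$ be rescaled translates of one smooth bump, supported in the interior of cell $l$ and equal to one for $|y-y_l|\le w/4$. Put
$$\psi_l(y)=\phi_l(y)\big(\delta-\epsilon\,|4(y-y_l)/w|^{k_3}\big).$$
For large $N$ we have $0\le\psi_l\le\delta$, and $\|\psi_l\|_\sigma\le C$ by (6).

Let $u=(x_1+\dots+x_j)/\theta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[3/4,\infty)$. Define
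$$F_0=\chi(u)\big[(u-\ell)^k+\delta\big]+(1-\chi(u))Q,\qquad F_l=F_0-\chi(2u)\psi_l(y)\quad(1\le l\le M).$$
For large $N$, we have $0\le F_l\le1$ and $F_0\ge\tau\epsilon$ on $\Omega$. The polynomials in $F_0$ have fixed degrees and bounded coefficients. Thus $\|F_l\|_\sigma$ is bounded independently of $N$.

*Distribution.* The constants in this part are independent of $\theta$ and $\tau$. Let $W_0$ be the inverse on $[0,1]$ of
$$v\mapsto(1-\kappa)v^{1/\beta_1}+\kappa v^{1/\gamma_1}.$$
It is $(\beta_1,\gamma_1)$-regular, and
$$W_0(t)\asymp\min\{t^{\beta_1},\ \delta^{\beta_1}(t/\delta)^{\gamma_1}\}.\tag{8}$$

The variable $u$ has density $\theta^ju^{j-1}/(j-1)!$ on $[0,1]$. For $\theta\le1/2$, the decoy $Q$ is bounded below by a positive constant on $\{u\le3/4\}$. The same holds for $F_l$ on $\{1/4<u\le3/4\}$. Both sets have measure $O(\theta^j)$. Consequently,
$$\mu\{F_l\le t\}=\mu\{Q\le t\}+V_1(t)+O(\theta^jW_0(t)),\tag{9}$$
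where
$$V_1(t)=\mu\{u\le\tfrac14,\ (u-\ell)^k+\delta-\psi_l(y)\le t\}.$$
The set $\{u\le\frac14,\ (u-\ell)^k\le t\}$ has measure at most $C\theta^j(\ell^{j-1}t^{1/k}+t^{j/k})$. We estimate $V_1$ in three ranges.

- If $\delta\le t\le1$, both terms in the parentheses are at most $t^{\beta_1}$. Hence $V_1(t)\le C\theta^jW_0(t)$.
- If $\epsilon\le t<\delta$, then $y$ must lie in cell $l$, and $t\le\ell^k$. Since $M^{-1}\le(t/\delta)^{\gamma_1-1/k}$,
$$V_1(t)\le C\theta^jM^{-1}\delta^{\beta_1}(t/\delta)^{1/k}\le C\theta^jW_0(t).$$
- If $t\le\epsilon$, then $y$ must satisfy $|y-y_l|\le w/4$, and the defining inequality becomes
$$(u-\ell)^k+\epsilon\,|4(y-y_l)/w|^{k_3}\le t .$$
Here $|u-\ell|\le\epsilon^{1/k}=o(\ell)$, so the density of $u$ is constant up to a factor $1+o(1)$. Scaling $u-\ell$ and $y-y_l$ gives $V_1(t)=(1+o(1))W_1(t)$, uniformly in $t$, where
$$W_1(t)=c_1\theta^j\ell^{j-1}M^{-1}\epsilon^{1/k}(t/\epsilon)^{\beta_0}$$
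and $c_1>0$ depends only on $j,k,m,k_3$.

By (8) and the definition of $\epsilon$,
$$W_1(t)\asymp\theta^jW_0(\epsilon)(t/\epsilon)^{\beta_0}.\tag{10}$$
As $\beta_0<\beta_1$, we have $W_1\le C\theta^jW_0$ on $[\epsilon,1]$. Put $W=W_0+W_1$, which is $(\beta_0,\gamma_1)$-regular. For small $\theta$ and large $N$, both $|V_1-W_1|$ and the error term in (9) are at most $\zeta W$ on all of $(0,1]$.

It remains to compare the distribution of $Q$ with $W_0$. Lemma 5 gives $\mu\{Q\le t\}\le(1+\zeta)W_0(t)$ for all $t\in(0,1]$. For $t\ge\tau\epsilon/\zeta$, it also gives
$$\mu\{Q\le t\}\ge W_0(t-\tau\epsilon)\ge(1-\zeta)^\gamma W_0(t).$$
For $t<\tau\epsilon/\zeta$, equations (8) and (10) give
$$W_0(t)/W_1(t)\le C\theta^{-j}(\tau/\zeta)^{\gamma_1-\beta_0}\le\zeta,$$
provided $\tau$ is small. Thus $\mu\{F_l\le t\}=(1+O(\zeta))W(t)$ throughout $(0,1]$, with an implied constant depending only on $\gamma$. For small $\zeta$, Lemma 4 places the family $F_1,\dots,F_M$ in $\mathcal F$, with $B$ independent of $N$.

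*Queries.* Outside cell $l$, the function $F_l$ equals $F_0\ge\tau\epsilon$, while its minimum is zero. Fix the random seed and run an algorithm on $F_0$. Its queries and output meet at most $N+1$ cells. For every other $l$, it behaves identically on $F_l$ and has error at least $\tau\epsilon$. Averaging over $l$ and the seed, this happens for some $l$ with probability at least $1/2$. Both minimal errors are therefore at least
$$c\,\epsilon\asymp N^{-\sigma/m-1/(\gamma_1-1/k)} .$$

Finally, $k\asymp\sqrt n$ and $j=\beta k+O(1)$. Hence
$$\frac{na+1}{n-j}+\frac1{\gamma_1-1/k}=a+b+\frac{a\beta k}n+\frac{b^2}k+O(1/n)=a+b+2b\sqrt{a\beta/n}+O(1/n),$$
which proves the theorem. ∎

This also completes the proof of Theorem 1.

## 6 Conclusions

On high-dimensional cubes, a method that must enclose all minimizers in a near-optimal set has the same limiting exponent as a single global interpolation. The percentile conditions help when only one good point is required. In the limiting exponents, doubling the budget then multiplies the randomized error by $\frac p{1+p}\cdot\frac1{1+q}$. For deterministic algorithms the second factor is $\max\{\frac1{1+q},\frac1{\sqrt2}\}$. The distinction between the two contractible categories appears only in the correction terms.

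The exponents in a fixed dimension are determined here only up to $O(1/n)$. The construction for the $n^{-1/2}$ term uses the edges of the cube, so its coefficient may differ on other domains. Our deterministic algorithm also searches very large finite nets, and we make no claim about its arithmetic cost.
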